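# A SHARP THRESHOLD FOR MATRIX MARTINGALES AND RATIOS WITH INCREMENTS FROM A FINITE LIST

Claude

*Autonomous unpublished manuscript*

We study martingales of symmetric $n\times n$ matrices whose $T$ increments are built from a fixed list of $N$ matrices of arbitrary rank, selected in any adaptive way. The increments are either conditionally symmetric or small in Hilbert–Schmidt norm. We constrain three random quantities: the matrix variance by $\sigma^2$, the covariance of the entries by $v^2$, and a flattened variance by $\bar\sigma^2$. For multiples of partial isometries the flattened variance is the ordinary one. Under these constraints the norm exceeds $(2+\varepsilon)\sigma$, $0<\varepsilon\le1$, with probability at most $CnNT\exp\{-c\varepsilon^2(\sigma^2/(v\bar\sigma))^{1/100}\}$. Thus the factor $\sqrt{\log n}$ in the matrix Freedman inequality disappears once $\sigma^2/(v\bar\sigma)$ exceeds a fixed power of $\log(nNT)$, although the covariance is random and need not concentrate. The bound follows from an operator inequality for the ratio of the martingale to its variance. In the conditionally symmetric case, when the variance is asymptotically scalar and $\sigma^2/(v\bar\sigma)$ exceeds every power of $\log(nNT)$, we prove the semicircle law, so that every selection rule attains the constant 2. An example shows that the dependence on $N$ cannot be removed.

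AMS 2020 *subject classifications*. Primary 60E15, 60G42; secondary 60B20.

*Key words and phrases*. Matrix martingales, self-normalized, exponential inequalities, intrinsic freeness.

## 0. Introduction

De la Peña (1999) proposed a rule for passing from independent summands to martingales. The variance is replaced by the conditional variance, or by the sum of squares when the summands are conditionally symmetric. This random quantity then enters either through a constraint or as the denominator of a ratio. He justified the rule for inequalities that come from moment generating functions. Its matrix version, due to Oliveira (2009) and Tropp (2011), extends the inequality of Freedman (1975) and bounds the norm of an $n\times n$ martingale with variance $\sigma^2$ by about $\sigma\sqrt{2\log n}$.

For independent summands much more is now known. When the covariance of the entries is small, the logarithm is absent and the bound is $(2+o(1))\sigma$. See Bandeira and van Handel (2016) for independent entries, Bandeira, Boedihardjo and van Handel (2023) for general Gaussian series, and Brailovskaya and van Handel (2024) for general independent sums. The closest results under dependence that we know are those of Van Werde and Sanders (2023), for $\psi$-mixing Markov chains, and Tropp (2026, Theorem 5.2), for martingales. Both compare the sum with a Gaussian matrix whose covariance is fixed in advance.

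In this paper we ask whether de la Peña's rule applies to the bound $2\sigma$ when the covariance is itself random. In complete generality it does not. We show that it does when the directions of the increments come from a fixed list that is not too long, subject to a constraint on the flattened variance defined in Section 1. The length of the list matters only through its logarithm, and its members may have any rank. We assume nothing about the rule that selects them.

The proof replaces the exponential supermartingale by a resolvent whose large eigenvalues are cut off at each step. Resolvent barriers go back to Batson, Spielman and Srivastava (2012), and resolvents appear as martingales in Biane (1998) and von Soosten and Warzel (2019). The main difficulty is a drift of the form $\sum_i D_iHD_i$, where $H$ is a martingale and the $D_i$ are chosen after seeing $H$. For matrices of high rank the individual terms need not be small relative to $D_i^2$. Theorem 3.1 shows that their sum is nevertheless small, uniformly over all admissible choices.

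Section 1 states the inequalities and compares them with known ones. Section 2 collects standard tools. Section 3 proves the uniform inequality just described, and Section 4 uses it to prove the results of Section 1. Section 5 treats the semicircle law. The Appendix contains the counterexample for long lists.

## 1. New exponential inequalities

Matrices are real and symmetric unless the context shows otherwise. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ for the Hilbert–Schmidt norm and inner product, $|\cdot|$ for the Euclidean norm, and $\preceq$ for the semidefinite order. In matrix formulas a scalar stands for that multiple of the identity. The letters $C,c$ denote positive universal constants.

For an adapted sequence $\{d_s,\mathcal F_s\}$ of $n\times n$ matrices, put $M_t=\sum_{s\le t}d_s$. The sequence is *conditionally symmetric* if $d_s$ and $-d_s$ have the same law given $\mathcal F_{s-1}$. We start from the known matrix version of Theorems 6.1 and 6.2 of de la Peña (1999) [cf. Tropp (2011) and Howard, Ramdas, McAuliffe and Sekhon (2020)].

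**THEOREM 1.1.** *Let $\{d_s\}$ be conditionally symmetric and $V_t=\sum_{s\le t}d_s^2$. For all $\alpha,\beta,x,\sigma>0$,*

$$P(M_t\not\preceq\alpha+\beta V_t\text{ for some }t)\le n\,e^{-2\alpha\beta},\tag{1.1}$$

$$P(\|M_t\|\ge x,\ \|V_t\|\le\sigma^2\text{ for some }t)\le 2n\,e^{-x^2/(2\sigma^2)}.\tag{1.2}$$

These bounds give no information until $\alpha\beta$, or $x^2/\sigma^2$, is of order $\log n$. We will move the two thresholds to $\alpha\beta=1$ and $x=2\sigma$.

For a matrix $A$, let $\Pi(A)$ be the orthogonal projection onto its range, and let $\bar A=\|A\|\,\Pi(A)$. For a finite sequence $a=(a_s)$ of matrices, define

$$\sigma(a)^2=\Big\|\sum_s a_s^2\Big\|,\qquad \bar\sigma(a)^2=\Big\|\sum_s\bar a_s^{\,2}\Big\|,\qquad v(a)^2=\sup_{\|B\|_2\le1}\sum_s\langle a_s,B\rangle^2 .$$

The first and third are the parameters of Bandeira, Boedihardjo and van Handel (2023). We call the second the *flattened variance*. It satisfies $\sigma(a)^2\le\bar\sigma(a)^2\le\sum_s\|a_s\|^2$. If the nonzero singular values of each $a_s$ lie within a factor $\kappa$ of one another, then $\bar\sigma(a)\le\kappa\sigma(a)$. In particular, $\bar\sigma(a)=\sigma(a)$ for multiples of matrices with eigenvalues in $\{0,1,-1\}$.

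Given numbers $0<\sigma\le\bar\sigma$, $v>0$ and $0<\varepsilon\le1$, put

$$\Delta(\varepsilon)=C\,nNT\exp\Big\{-c\,\varepsilon^2\Big(\frac{\sigma^2}{v\bar\sigma}\Big)^{1/100}\Big\}.\tag{1.3}$$

**THEOREM 1.2A.** *Let $\mathcal A$ be a nonrandom set of $N$ matrices. Let $d_1,\dots,d_T$ be conditionally symmetric, each a real multiple of a member of $\mathcal A$. Let $E_t$ be the event*

$$\sigma(d_1,\dots,d_t)\le\sigma,\qquad\bar\sigma(d_1,\dots,d_t)\le\bar\sigma,\qquad v(d_1,\dots,d_t)\le v .$$

*Then*

$$P\big(\|M_t\|>(2+\varepsilon)\sigma\text{ and }E_t\text{ holds, for some }t\le T\big)\le\Delta(\varepsilon).\tag{1.4}$$

No integrability is assumed. For ratios we have a stronger statement, in which the slope is a matrix.

**THEOREM 1.2B.** *Under the assumptions of Theorem 1.2A, let $Z$ be any nonrandom positive definite matrix and put $V_t(Z)=\sum_{s\le t}d_sZd_s$. Then*

$$P\big(M_t\not\preceq Z^{-1}+V_t(Z)+\varepsilon\sigma\text{ and }E_t\text{ holds, for some }t\le T\big)\le\Delta(\varepsilon).\tag{1.5}$$

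Take $Z=\beta I$ and $\alpha=1/\beta+\varepsilon\sigma$. Then (1.5) says that, as long as the constraints hold, the ratio $(\alpha+\beta V_t)^{-1/2}M_t(\alpha+\beta V_t)^{-1/2}$ is unlikely to have an eigenvalue above 1. This should be compared with (1.1).

For martingales that are not conditionally symmetric, sums of squares are replaced by conditional variances.

**THEOREM 1.3.** *Let $\mathcal A$ be a nonrandom set of $N$ matrices. Let $d_1,\dots,d_T$ be martingale differences with $\|d_s\|_2\le v$, of one of the following two forms:*

(a) *$d_s=\xi_sA_s$, where $\xi_s$ is real and $A_s\in\mathcal A$ is $\mathcal F_{s-1}$-measurable;*

(b) *$d_s=X_s-E(X_s\mid\mathcal F_{s-1})$, where $\{X_s\}$ is any adapted sequence with values in $\mathcal A$.*

*Let $e_s$ be a conditionally independent copy of $d_s$ given $\mathcal F_{s-1}$. Put $V_t(Z)=\sum_{s\le t}E(d_sZd_s\mid\mathcal F_{s-1})$, and let $E_t$ be the event*

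$$\|V_t(I)\|\le\sigma^2,\qquad\Big\|\frac12\sum_{s\le t}E\big(\overline{(d_s-e_s)}^{\,2}\mid\mathcal F_{s-1}\big)\Big\|\le\bar\sigma^2,\qquad\sup_{\|B\|_2\le1}\sum_{s\le t}E\big(\langle d_s,B\rangle^2\mid\mathcal F_{s-1}\big)\le v^2 .$$

*Then (1.4) holds, and (1.5) holds for every nonrandom positive definite $Z$.*

Hermitian matrices are covered by their real representation. Rectangular matrices are covered by their symmetric dilation.

**EXAMPLE 1.1.** Let $n$ be a power of 2 and let $\mathcal A$ consist of the $n^2$ tensor products of Pauli matrices. At each step an experimenter looks at the past and picks $A_s\in\mathcal A$, using no member more than $q$ times. A fair coin then decides whether $d_s=A_s$ or $d_s=-A_s$. In the real representation we may take $\sigma^2=\bar\sigma^2=T$ and $v^2=2nq$. If $n\to\infty$ and $T/(nq)\ge\log^{201}(nT)$, then (1.4) gives $\|M_T\|\le(2+o(1))\sqrt T$ in probability, whatever the experimenter does. Inequality (1.2) gives $\sqrt{2T\log n}$. A nonrandom covariance that dominates all the possible choices has matrix variance at least $n^2q$, which can be far larger than $T$.

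**REMARK 1.1.** By the formula of Lehner (1999), the infimum over $Z$ of $\lambda_{\max}(A_0+Z^{-1}+V_T(Z))$ is the upper spectral edge of the free semicircular model with mean $A_0$ and covariance $V_T(\cdot)$. When $V_T(\cdot)$ is nonrandom, (1.5) therefore bounds $\lambda_{\max}(A_0+M_T)$ by the free edge plus $\varepsilon\sigma$. In the independent case this is the upper bound of Bandeira, Boedihardjo and van Handel (2023) and Brailovskaya and van Handel (2024), who have a much smaller error term. What is new in (1.5) is that $V_t(\cdot)$ may be random.

**REMARK 1.2.** We have not tried to optimize the exponent $1/100$. The Appendix shows that it cannot exceed 4. We do not know whether the constraint on the flattened variance can be dropped, with $\sigma$ in place of $\bar\sigma$ in (1.3).

## 2. Tools for matrix martingales

**DEFINITION 2.1.** A *sign transform* is an adapted sequence $r_sa_s$, $1\le s\le T$, in which $a_s$ is an $\mathcal F_{s-1}$-measurable matrix and $r_s$ is an $\mathcal F_s$-measurable fair sign independent of $\mathcal F_{s-1}$.

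Every conditionally symmetric sequence becomes a sign transform when the filtration is enlarged, as in Lemma 6.1 of de la Peña (1999). Let $r_s$ be the sign of the first nonzero entry of $d_s$, or an independent fair sign if $d_s=0$. Then put $a_s=r_sd_s$ and adjoin $a_s$ to $\mathcal F_{s-1}$.

**REMARK 2.1.** The parameters $\sigma,\bar\sigma,v$ of $(a_1,\dots,a_t)$ are predictable and nondecreasing in $t$. We may therefore set $a_s=0$ from the first time that a constraint on them would fail. A statement proved when the constraints always hold then applies, in general, at those times when they hold.

The next lemma is Lemma 2.1 of Tropp (2011), combined with the operator monotonicity of the logarithm and the maximal inequality for positive supermartingales.

**LEMMA 2.1.** *Let $X_s$ be adapted and $B_s$ predictable bounded $m\times m$ matrices with $E(e^{X_s}\mid\mathcal F_{s-1})\preceq e^{B_s}$. Then $\operatorname{tr}\exp\sum_{s\le t}(X_s-B_s)$ is a supermartingale. Hence, with probability at least $1-me^{-u}$, we have $\sum_{s\le t}(X_s-B_s)\preceq u$ for all $t$.*

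We use two special cases. Each holds for all $t$ with probability at least $1-me^{-u}$. For a bounded sign transform and $\lambda>0$,

$$\sum_{s\le t}r_sa_s\preceq\frac\lambda2\sum_{s\le t}a_s^2+\frac u\lambda.\tag{2.1}$$

For adapted matrices $0\preceq X_s\preceq b$ and $0<\delta\le1$,

$$\sum_{s\le t}X_s\preceq(1+\delta)\sum_{s\le t}E(X_s\mid\mathcal F_{s-1})+\frac{bu}\delta.\tag{2.2}$$

They follow from $\cosh x\le e^{x^2/2}$ and from $e^{\delta x}\le1+\delta(1+\delta)x$ on $[0,1]$.

By duality, $v(a)$ is the least constant such that $\|\sum_s\theta_sa_s\|_2\le v(a)|\theta|$ for all real vectors $\theta$. The next lemma is a variant of the estimate for crossings in Bandeira, Boedihardjo and van Handel (2023), and the proof is theirs.

**LEMMA 2.2.** *For finite sequences of matrices $D=(D_i)$, $h=(h_s)$ and vectors $y_i$,*

$$\sum_s\Big|\sum_iD_ih_sy_i\Big|^2\le v(D)^2v(h)^2\sum_i|y_i|^2 .$$

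**PROOF.** Take vectors $z_s$ with $\sum_s|z_s|^2=1$, and let $(\mathbf e_p)$ be the standard basis. Put $\t=\!\!$ as follows: $D^{(q)}=\sum_iy_i(q)D_i$ and $h^{(p)}=\sum_sz_s(p)h_s$. Then

$$\sum_{s,i}z_s^\top D_ih_sy_i=\sum_{p,q}\big(D^{(q)}\mathbf e_p\big)^\top h^{(p)}\mathbf e_q\le\Big(\sum_q\|D^{(q)}\|_2^2\Big)^{1/2}\Big(\sum_p\|h^{(p)}\|_2^2\Big)^{1/2}.$$

The first factor is at most $v(D)(\sum_i|y_i|^2)^{1/2}$ and the second is at most $v(h)$. □

To handle the order of time we use the dyadic decomposition of Rademacher and Menshov. Index coordinates by the dyadic blocks of integers contained in $\{0,\dots,T\}$. There are at most $4T$ such blocks. For $0\le s\le T$, let $\psi_s$ be the indicator vector of the blocks that contain $s$. For $1\le t\le T+1$, let $\phi_t$ be the indicator vector of the blocks in the binary decomposition of $\{0,\dots,t-1\}$. Then

$$\phi_t^\top\psi_s=1(s<t),\qquad|\phi_t|^2\le L,\qquad|\psi_s|^2\le L,\tag{2.3}$$

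for any $L\ge1+\log_2(T+1)$. For a sequence $X_0,\dots,X_T$ of $n\times n$ matrices, with $X_{-1}=0$, define the rectangular matrix $\hat X_t$ and the seminorm $[X]_t$ by

$$\hat X_t=\sum_{s=0}^t\psi_s\otimes(X_s-X_{s-1}),\qquad[X]_t=\|\hat X_t\| .$$

By (2.3),

$$X_{s-1}=(\phi_s^\top\otimes I)\hat X_t\qquad(1\le s\le t+1).\tag{2.4}$$

**LEMMA 2.3.** (i) *If $|f_s|^2\le L$, each of the parameters $\sigma,\bar\sigma,v$ of $(f_sf_s^\top\otimes a_s)$ is at most $L$ times the same parameter of $a$.*

(ii) *For any $t'$ with $t-1\le t'\le T$, the parameters $\sigma$ and $v$ of $(X_{s-1}a_sX_{s-1})_{s\le t}$ are at most $L[X]_{t'}^2$ times those of $a$.*

(iii) *If $0\preceq X_0\preceq X_1\preceq\dots\preceq X_t$, then $[X]_t\le\sqrt L\,\|X_t\|$.*

**PROOF.** In (i), the claims for $\sigma$ and $\bar\sigma$ follow from $(f_sf_s^\top)^2\preceq L^2$. The claim for $v$ follows from

$$\Big\|\sum_s\theta_sf_sf_s^\top\otimes a_s\Big\|_2^2=\sum_{p,q}\Big\|\sum_s\theta_sf_s(p)f_s(q)a_s\Big\|_2^2\le v(a)^2\sum_s\theta_s^2|f_s|^4 .$$

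For (ii), use (2.4) to write $X_{s-1}a_sX_{s-1}=\hat X_{t'}^\top(\phi_s\phi_s^\top\otimes a_s)\hat X_{t'}$. Congruence by a fixed matrix multiplies $\sigma$ and $v$ by at most its squared norm, so (i) applies.

For (iii), put $B_s=X_s-X_{s-1}\succeq0$. The Cauchy–Schwarz inequality gives $[X]_t^2\le\|\sum_s\psi_s\psi_s^\top\otimes B_s\|\,\|\sum_sB_s\|\le L\|X_t\|^2$. □

## 3. A uniform inequality for coefficients chosen with hindsight

Inequality (2.1) cannot be used directly in a union bound over exponentially many events. Our first lemma achieves an arbitrarily small failure probability by correcting the signs with a vector of controlled Euclidean length. Its proof conditions on the exceptional event, as in the transportation argument of Marton (1996).

**LEMMA 3.1.** *Let $r_sa_s$ be a bounded sign transform of $m\times m$ matrices, and let $\lambda,u>0$. With probability at least $1-e^{-u}$ there is a vector $\mu\in\mathbb R^T$ with $|\mu|^2\le8u$ and*

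$$\sum_s(r_s-\mu_s)a_s\preceq\frac\lambda2\sum_sa_s^2+\frac{\log(2m)}\lambda.\tag{3.1}$$

**PROOF.** Let $B$ be the event that no such vector exists. It is measurable, since $\mu$ ranges over a compact set. Suppose that $P(B)>e^{-u}$. Put $Q=P(\cdot\mid B)$ and $\mu_s=E_Q(r_s\mid\mathcal F_{s-1})\in[-1,1]$.

Under $P$, the variable $\exp\sum_s(\mu_sr_s-\mu_s^2/2)$ has mean at most 1. Its mean under $Q$ is therefore at most $e^u$. Jensen's inequality gives

$$\tfrac12E_Q|\mu|^2=E_Q\sum_s(\mu_sr_s-\mu_s^2/2)\le u .$$

Hence $Q(|\mu|^2>8u)\le1/4$.

Under $Q$, Hoeffding's lemma gives $E_Q(e^{\lambda(r_s-\mu_s)a_s}\mid\mathcal F_{s-1})\preceq e^{\lambda^2a_s^2/2}$. By Lemma 2.1, (3.1) fails with $Q$-probability at most $1/2$. So the required vector exists with positive $Q$-probability, which contradicts $Q(B)=1$. □

In the following theorem, the sequence $D$ may depend on $H$ in any way.

**THEOREM 3.1.** *Let $\mathcal D$ be a nonrandom set of $N'$ matrices of size $m\times m$. Let $k,\kappa\ge1$ and $L\ge3000$ satisfy $\log(2mN'k)\le L/2$. Let $H=\sum_sr_sh_s$ be the sum of a sign transform with $\sigma(h)\le1$ and $v(h)\le1/(\kappa k)$. Then, with probability at least $1-3e^{-L/2}$,*

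$$\Big\|\sum_iD_iHD_i\Big\|\le\frac{L^2}{\sqrt k}\tag{3.2}$$

*simultaneously for all finite sequences $D=(D_i)$ of multiples of members of $\mathcal D$ such that $\sigma(D)\le1$, $v(D)\le1$ and $\bar\sigma(D)\le\kappa$.*

The proof uses Maurey's sampling method [Pisier (1981)]. Fix a test vector and divide the terms into groups. A group that needs a sample of size about $kR$ turns out to test $H$ against a matrix of Hilbert–Schmidt norm $O(\kappa/\sqrt R)$. This exactly offsets the cost of the union bound over samples.

**PROOF.** We may assume that the members of $\mathcal D$ have operator norm 1.

*The good event.* For a word $\omega=(U_1,\dots,U_j)$ of members of $\mathcal D$, put

$$\Phi_\omega(B)=\frac1k\sum_{l\le j}U_lBU_l .$$

Apply Lemma 3.1 to $a_s=\Phi_\omega(h_s)$, with $\lambda=\sqrt{kL}$ and $u=L/2+j\log(2N')\le jL$. Summed over all nonempty words, the failure probabilities are at most $\sum_{j\ge1}2^{-j}e^{-L/2}=e^{-L/2}$. Do the same with $-h$ in place of $h$. Also, by (2.1) applied to $\pm h$, we have $\|H\|\le\sqrt{2L}$ except with probability $2me^{-L}\le e^{-L/2}$.

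Fix an outcome for which all these conclusions hold. For every word $\omega$ of length $j$ and every unit vector $x$, we then have

$$|x^\top\Phi_\omega(H)x|\le\frac{\sqrt{kL}}2\sum_s|\Phi_\omega(h_s)x|^2+\sqrt{\frac Lk}+\frac{\sqrt{8jL}}{\kappa k}\,\|\rho_\omega\|_2,\tag{3.3}$$

where $\rho_\omega=\Phi_\omega(xx^\top)$. The last term bounds the correction, since

$$\Big|\sum_s\mu_s\,x^\top\Phi_\omega(h_s)x\Big|=\Big|\sum_s\mu_s\langle h_s,\rho_\omega\rangle\Big|\le|\mu|\,v(h)\,\|\rho_\omega\|_2 .$$

*Grouping.* Fix a sequence $D$ as in the statement and a unit vector $x$. Write $D_i=c_iU_i$ with $U_i\in\mathcal D$, and put $z_i=U_ix$. The quantity to be bounded is $\sum_ic_i^2\,z_i^\top Hz_i$. We have

$$|z_i|\le1,\qquad\sum_ic_i^2|z_i|^2\le1,\qquad\sum_ic_i^2\le\operatorname{tr}\sum_iD_i^2\le m .$$

For each power of two $R$ with $1\le R\le mk$, let

$$J_R=\{i:\ 1/(2R)<|z_i|^2\le1/R\}.$$

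There are at most $L$ groups. An index in no group has $|z_i|^2\le1/(mk)$, so all such indices together contribute at most $\sqrt{2L}/k$.

Fix $R$. For the rest of the proof, sums over $i$ run through $J_R$. Then $\sum_ic_i^2\le2R$. Since $z_i$ lies in the range of $U_i$, the matrix $\rho=\sum_ic_i^2z_iz_i^\top$ satisfies

$$\rho\preceq\frac1R\sum_ic_i^2\,\Pi(U_i)\preceq\frac{\kappa^2}R .$$

As $\operatorname{tr}\rho\le1$, it follows that $\|\rho\|_2^2\le\kappa^2/R$.

*Sampling.* On an auxiliary space, with expectation $E'$, let $\nu_i$ be independent Poisson variables with means $kc_i^2$. Let $\omega$ be a word that contains $\nu_i$ copies of $U_i$ for each $i$, and let $j$ be its length. For vectors $w_i$ in any Euclidean space, $k^{-1}\sum_i\nu_iw_i$ has mean $\sum_ic_i^2w_i$ and total variance $k^{-1}\sum_ic_i^2|w_i|^2$. Therefore

$$E'j\le2kR,$$

$$E'\Big(x^\top\Phi_\omega(H)x-\sum_ic_i^2z_i^\top Hz_i\Big)^2\le\frac{\|H\|^2}k\sum_ic_i^2|z_i|^4\le\frac{2L}k,$$

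$$E'\|\rho_\omega\|_2^2=\|\rho\|_2^2+\frac1k\sum_ic_i^2|z_i|^4\le\frac{2\kappa^2}R,$$

$$E'\sum_s|\Phi_\omega(h_s)x|^2=\sum_s\Big|\sum_iD_ih_sD_ix\Big|^2+\frac1k\sum_ic_i^2\sum_s|U_ih_sz_i|^2\le v(h)^2+\frac1k\le\frac2k .$$

In the last line we used Lemma 2.2 with $y_i=D_ix$, and $\sum_s|h_sz_i|^2\le|z_i|^2$.

By Markov's inequality, there is a word for which each of the four variables is at most five times the stated bound. For this word, (3.3) gives

$$\Big|\sum_ic_i^2z_i^\top Hz_i\Big|\le\big(\sqrt{10}+5+1+\sqrt{800}\big)\sqrt{L/k}\le39\sqrt{L/k}.$$

(If the word is empty, (3.3) is trivial.) Adding over the groups, we obtain at most $41L^{3/2}/\sqrt k\le L^2/\sqrt k$. Since $x$ was arbitrary, (3.2) follows. □

We now put the theorem in the form needed later, where the martingale in the middle changes with time.

**COROLLARY 3.1.** *Let $k,\kappa\ge1$, $K>0$ and $L\ge3000$, with $\log(8nNT^2k)\le L/2$. Let $Y_t=\sum_{s\le t}r_sb_s$ be the partial sums of a sign transform of $n\times n$ matrices, with $Y_0=0$.*

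(i) *With probability at least $1-e^{-L/2}$, we have $[Y]_t\le2L^2K$ for every $t$ such that $\sigma(b_1,\dots,b_t)\le K$.*

(ii) *Let $a_1,\dots,a_T$ be random multiples of members of a nonrandom set $\mathcal A$ of $N$ matrices, with $\sigma(a)\le L$, $v(a)\le L$ and $\bar\sigma(a)\le\kappa$. With probability at least $1-3e^{-L/2}$ the following holds. If $\sigma(b)\le K$ and $v(b)\le K/(\kappa k)$, then for every $t$ and every sequence $X$ of symmetric matrices,*

$$\Big\|\sum_{s\le t}X_{s-1}a_sY_{s-1}a_sX_{s-1}\Big\|\le\frac{L^7K}{\sqrt k}\,[X]_{t-1}^2.\tag{3.4}$$

**PROOF.** By Remark 2.1 we may assume that the constraints on $b$ always hold. Put

$$h_s=(LK)^{-1}\psi_s\psi_s^\top\otimes b_s,\qquad H_t=\sum_{s\le t}r_sh_s .$$

These matrices have size $m\le4nT$, and $\sigma(h)\le1$ by Lemma 2.3(i).

For (i), inequality (2.1) gives $\max_t\|H_t\|\le\sqrt{2L}$ except with probability $2me^{-L}\le e^{-L/2}$. It remains to note that $\hat Y_t=LK\,H_t(\phi_{T+1}\otimes I)$.

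For (ii), let $\mathcal D$ consist of the matrices $\phi_s\phi_s^\top\otimes A$ with $s\le T$ and $A\in\mathcal A$. Put $D_s=L^{-2}\phi_s\phi_s^\top\otimes a_s$. By Lemma 2.3(i), Theorem 3.1 applies to $H_T$ and to every initial segment of $(D_s)$. By (2.3),

$$L^5K\,D_sH_TD_s=\phi_s\phi_s^\top\otimes a_sY_{s-1}a_s .$$

Sum over $s\le t$, multiply by $\hat X_{t-1}^\top$ on the left and by $\hat X_{t-1}$ on the right, and use (2.4). □

## 4. Proofs of results of Section 1

We first examine one step of the resolvent process.

**LEMMA 4.1.** *Let $\Lambda\ge1$, $0<\delta\le1/4$ and $r=\pm1$. Suppose that $0\prec G\preceq\Lambda$ and $16\Lambda^2\|a\|\le\delta$. Put*

$$G'=G+rGaG+GaGaG-(1+3\delta)Ga^2G,\qquad G''=G'-(G'-\Lambda)_+ .$$

*Then $0\prec G''\preceq\Lambda$ and*

$$(G'')^{-1}\preceq G^{-1}-ra+(1+4\delta)a^2+\Lambda^{-2}(G'-\Lambda)_+.\tag{4.1}$$

**PROOF.** Put $g=r-(1+4\delta)a$ and $f=ag=ga$. Then $\|g-r\|\le2\|a\|$ and $\|f\|\le2\|a\|$. Hence $F=(G^{-1}-f)^{-1}$ is positive definite, with $\|F\|\le2\Lambda$. Moreover

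$$\|F-G\|=\|GfF\|\le4\Lambda^2\|a\|,\qquad\|gFg-F\|\le12\Lambda\|a\| .$$

Thus $gFg\preceq G+\delta$, and so $fFf\preceq aGa+\delta a^2$. The resolvent identity gives

$$F=G+GfG+GfFfG\preceq G'.$$

Therefore $G'\succ0$ and $(G')^{-1}\preceq G^{-1}-f$. Finally, apply to $G'$ the scalar inequality $1/\min(x,\Lambda)\le1/x+\Lambda^{-2}(x-\Lambda)_+$. □

**PROPOSITION 4.1.** *Let $L\ge3000$, $\kappa\ge1$ and $\log(nNT)\le L/8$. Let $d_s=r_sa_s$ be a sign transform whose terms are multiples of members of a nonrandom set of $N$ matrices. Assume that*

$$\sigma(a)\le L,\qquad\bar\sigma(a)\le\kappa,\qquad v(a)\le L^{-75}/\kappa .$$

*Then, with probability at least $1-5e^{-L/2}$,*

$$M_t\preceq\Big(1+\frac4L\Big)\Big(I+\sum_{s\le t}a_s^2\Big)\qquad\text{for all }t\le T.\tag{4.2}$$

**PROOF.** Put $\delta=1/L$, $\Lambda=L^3$ and $G_0=I$. Obtain $G_s$ from $G_{s-1}$ by Lemma 4.1, with $a=a_s$ and $r=r_s$. This is possible because $\|a_s\|\le v(a)$. Let $R_t$ be the sum of the positive parts removed in the first $t$ steps. Summing (4.1) and using $G_t\succ0$, we get

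$$M_t\preceq I+(1+4\delta)\sum_{s\le t}a_s^2+L^{-6}R_t.\tag{4.3}$$

It is therefore enough to show that $R_t\preceq2L^5$.

Define the increasing processes

$$S_t=\sum_{s\le t}G_{s-1}a_sG_{s-1}a_sG_{s-1},\qquad W_t=\sum_{s\le t}G_{s-1}a_s^2G_{s-1}.$$

Let $b_s=G_{s-1}a_sG_{s-1}$ if $\max_{j<s}[G]_j\le L^7$, and let $b_s=0$ otherwise. Put $Y_t=\sum_{s\le t}r_sb_s$. The sequence $b$ is predictable. Lemma 2.3(ii), applied up to the last time at which the first alternative holds, gives

$$\sigma(b)\le L^{16},\qquad v(b)\le L^{-60}/\kappa .$$

We apply three results:

- Corollary 3.1(ii), with $K=L^{16}$ and $k=L^{76}$;
- inequality (2.1), with $\lambda=L^{-4}$ and $u=L$;
- Corollary 3.1(i), with $K^2=3L^9$.

The condition $\log(8nNT^2k)\le L/2$ holds because $L\ge3000$. Thus, with probability at least $1-5e^{-L/2}$, for all $t$,

$$\Big\|\sum_{s\le t}G_{s-1}a_sY_{s-1}a_sG_{s-1}\Big\|\le L^{-15}[G]_{t-1}^2,\tag{4.4}$$

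$$Y_t\preceq\tfrac12L^{-4}\sum_{s\le t}b_s^2+L^5,\tag{4.5}$$

$$\sum_{s\le t}b_s^2\preceq3L^9\quad\Longrightarrow\quad[Y]_t\le4L^{13/2}.\tag{4.6}$$

On this event we prove by induction on $t$ that

$$S_t\preceq(1+\delta)W_t+\delta,\qquad R_t\preceq2L^5,\qquad[G]_t\le L^7.\tag{4.7}$$

The case $t=0$ is clear. Suppose that (4.7) holds at all times before $t$. Then $b_s=G_{s-1}a_sG_{s-1}$ for $1\le s\le t$, and the recursion gives

$$G_s=I+Y_s+S_s-(1+3\delta)W_s-R_s\qquad(s\le t).\tag{4.8}$$

For $s<t$, the induction hypothesis and (4.8) imply that $G_s\preceq1+\delta+Y_s$. Substitute this bound for the middle factor in each term of $S_t$. By (4.4), we obtain the first assertion of (4.7) at time $t$.

Since $G_t\succ0$, equation (4.8) now yields

$$R_t+2\delta W_t\preceq1+\delta+Y_t .$$

Next, $G_{s-1}^2\preceq\Lambda G_{s-1}$, so that

$$\sum_{s\le t}b_s^2\preceq L^3S_t\preceq L^3(2W_t+\delta).$$

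By (4.5), $Y_t\preceq\delta W_t+\delta+L^5$. Consequently

$$R_t+\delta W_t\preceq2L^5,$$

which contains the second assertion.

It also follows that $W_t\preceq2L^6$, $S_t\preceq3L^6$ and $\sum_{s\le t}b_s^2\preceq3L^9$. Apply the seminorm $[\,\cdot\,]_t$ to (4.8). Lemma 2.3(iii) and (4.6) give

$$[G]_t\le\sqrt L\,(1+3L^6+3L^6+2L^5)+4L^{13/2}\le L^7 .$$

This completes the induction, and (4.2) follows from (4.3). □

*Common reductions.* Inequality (1.4) follows from (1.5) with $Z=I/\sigma$, applied to $M$ and $-M$. So we only need to prove (1.5). By scaling, take $\sigma=1$, and put $L=(v\bar\sigma)^{-1/100}$.

With $c=1/100$ and $C$ large, the right side of (1.5) is at least 1 in each of three cases: $L<3000$, $\log(nNT)>L/100$, or $\varepsilon<20L^{-1/2}$. We may therefore assume that $L\ge3000$ and $\log(nNT)\le L/100$. It then suffices to show that, except with probability $Ce^{-L/2}$,

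$$M_t\preceq Z^{-1}+V_t(Z)+20L^{-1/2}\qquad\text{whenever }E_t\text{ holds}.\tag{4.9}$$

Put $\eta=L^{-1/2}$ and $Z_1=(Z^{-1}+\eta)^{-1}+\eta$. Then $\eta\preceq Z_1\preceq2/\eta$, $Z_1^{-1}\preceq Z^{-1}+\eta$ and $Z_1\preceq Z+\eta$. Hence, on $E_t$,

$$Z_1^{-1}+V_t(Z_1)\preceq Z^{-1}+V_t(Z)+2\eta,\qquad\|Z_1^{-1}+V_t(Z_1)\|\le3/\eta.\tag{4.10}$$

We will use the following consequence of Proposition 4.1. Consider a sign transform $r_sa_s$ with $T_1$ terms, taken from the multiples of a nonrandom list of size $N_1$, where $\log(nN_1T_1)\le L/8$. Except with probability $5e^{-L/2}$,

$$\sum_{s\le t}r_sa_s\preceq\Big(1+\frac4L\Big)\Big(Z_1^{-1}+\sum_{s\le t}a_sZ_1a_s\Big)\tag{4.11}$$

for every $t$ at which $a^t=(a_1,\dots,a_t)$ satisfies

$$\sigma(a^t)\le2,\qquad\bar\sigma(a^t)\le2\bar\sigma,\qquad v(a^t)\le L^2v.\tag{4.12}$$

To see this, assume by Remark 2.1 that (4.12) always holds, and put $a_s'=Z_1^{1/2}a_sZ_1^{1/2}$. These matrices are again multiples of members of a nonrandom list. Their range projections satisfy

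$$\Pi(a_s')\preceq\|Z_1^{-1}\|\,Z_1^{1/2}\,\Pi(a_s)\,Z_1^{1/2}.$$

Therefore $\bar\sigma(a')^2\le\|Z_1\|^3\|Z_1^{-1}\|\,\bar\sigma(a)^2$, and we obtain

$$\sigma(a')\le4\sqrt L,\qquad\bar\sigma(a')\le6L\bar\sigma,\qquad v(a')\le2L^{5/2}v .$$

Since $v\bar\sigma=L^{-100}$, Proposition 4.1 applies to $a'$ with $\kappa=6L\bar\sigma$. Multiplying (4.2) on both sides by $Z_1^{-1/2}$ gives (4.11).

**PROOF OF THEOREMS 1.2A AND 1.2B.** Write $d_s=r_sa_s$ as a sign transform. The event $E_t$ implies (4.12), and $a_sZ_1a_s=d_sZ_1d_s$. So (4.10) and (4.11) give (4.9). □

For Theorem 1.3 we generate each increment by coin tossing. The construction is a symmetric version of the pivotal method of Deville and Tillé (1998).

**LEMMA 4.2.** *Let $d$ be a centered random matrix with at most $q$ values, all of Hilbert–Schmidt norm at most $v$. Let $e$ be an independent copy of $d$. There is a sign transform $r_ia_i$, of almost surely finite length, whose sum has the law of $d$ and which has the following properties.*

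(i) *Each $a_i$ is a multiple of the difference of two values of $d$.*

(ii) *If $\varphi$ is a matrix-valued function with $\varphi(\theta a)=\theta^2\varphi(a)$ for all real $\theta$, then $E\sum_i\varphi(a_i)=\frac12E\varphi(d-e)$.*

(iii) *For every integer $j\ge1$, except with probability $q2^{-j}$, the length is at most $(q-1)j$ and $\sum_i\|a_i\|_2^2\le3jv^2$.*

**PROOF.** Let $d$ take the values $x_\alpha$ with weights $p_\alpha$. As long as two weights $p_\alpha,p_\beta$ are positive, put $\theta=\min(p_\alpha,p_\beta)$, toss a fair sign $r$, and replace these weights by $p_\alpha+r\theta$ and $p_\beta-r\theta$. The barycenter $\sum_\gamma p_\gamma x_\gamma$ moves by $ra$, where $a=\theta(x_\alpha-x_\beta)$. This gives (i).

Each step removes an atom with conditional probability at least $1/2$. So the length is finite, and it exceeds $(q-1)j$ with probability at most $(q-1)2^{-j}$. The weights form a bounded martingale, so the surviving atom has the law of $d$.

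At each step, $\frac12\sum_{\alpha,\beta}p_\alpha p_\beta\,\varphi(x_\alpha-x_\beta)$ decreases in conditional mean by $\varphi(a)$. It vanishes at the end. This proves (ii).

The barycenter is a martingale that stays in the Hilbert–Schmidt ball of radius $v$. Hence $\|a_i\|_2\le v$, and at any stopping time the remaining sum of the $\|a_i\|_2^2$ has conditional mean at most $v^2$. That remaining sum exceeds $2v^2$ with conditional probability at most $1/2$, and the overshoot is at most $v^2$. Restarting $j$ times gives $P(\sum_i\|a_i\|_2^2>3jv^2)\le2^{-j}$, which completes (iii). □

**PROOF OF THEOREM 1.3.** Let $\pi_s$ be the conditional law of $d_s$ given $\mathcal F_{s-1}$. The assertion concerns only the law of $(\pi_1,d_1,\dots,\pi_T,d_T)$. We may therefore generate this sequence recursively, drawing each $\pi_s$ from its conditional law given the preceding terms and producing $d_s$ from $\pi_s$ with fresh coins.

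In case (b) we use Lemma 4.2 directly. In case (a), $\pi_s$ is a centered law on a line. We write it, measurably, as a mixture of centered laws with at most two atoms [Kallenberg (2002), Lemma 14.4], select one of these at random, and use Lemma 4.2. Property (ii) remains valid for $\pi_s$, because $\varphi$ is quadratic on the line.

Let $j=\lceil L\rceil$. For each $s$, record the first $Nj$ steps $r_{s,i}a_{s,i}$ of the corresponding walk. Replace them by zeros once the walk has ended, or once the sum of the $\|a_{s,i}\|_2^2$ would exceed $3jv^2$. In lexicographic order, the recorded steps form a sign transform with $T_1=TNj$ terms. They come from a list of size $N_1\le N^2$, and $\log(nN_1T_1)\le L/8$. Except with probability $T(N+1)2^{-j}$, the steps in the first $t$ blocks add up to $M_t$ for every $t$.

Let $\varphi(a)$ be any of the four positive semidefinite matrices

$$aZ_1a,\qquad a^2,\qquad\bar a^{\,2},\qquad\operatorname{vec}(a)\operatorname{vec}(a)^\top .$$

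Each has size at most $n^2$ and norm at most $2\sqrt L\,\|a\|_2^2$. Thus the block sums $\sum_i\varphi(a_{s,i})$ have norm at most $12L^{3/2}v^2$. Apply (2.2) to them with $\delta=1/L$ and $u=L$, and use Lemma 4.2(ii). Except with probability $4n^2e^{-L}$, for all $t$ and all four functions,

$$\sum_{s\le t}\sum_i\varphi(a_{s,i})\preceq\Big(1+\frac1L\Big)\sum_{s\le t}\tfrac12E\big(\varphi(d_s-e_s)\mid\mathcal F_{s-1}\big)+\tfrac12L^4v^2.\tag{4.13}$$

For the three quadratic functions, $\frac12E(\varphi(d_s-e_s)\mid\mathcal F_{s-1})=E(\varphi(d_s)\mid\mathcal F_{s-1})$.

Recall that $v\le L^{-100}$. On $E_t$, the last three cases of (4.13) show that the first $t$ blocks satisfy (4.12). The first case and (4.11) then give

$$M_t\preceq\Big(1+\frac6L\Big)\Big(Z_1^{-1}+V_t(Z_1)\Big)-\frac{1}{2L}\Big(Z_1^{-1}+V_t(Z_1)\Big)+L^4v^2,$$

because $(1+4/L)(1+1/L)\le1+11/(2L)$. By (4.10), the right side is at most $Z^{-1}+V_t(Z)+(2+\tfrac{33}{2})\eta+L^4v^2$, which implies (4.9). The exceptional probabilities add up to at most $Ce^{-L/2}$. □

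## 5. The semicircle law

Wigner matrices already show that the constant 2 in (1.4) cannot be lowered. We now show that, in the regime below, it is attained by every selection rule.

**THEOREM 5.1.** *For each $n$, let $d_1,\dots,d_T$ be as in Theorem 1.2A, with $N$ and $T$ depending on $n$. Let $\bar\sigma\ge1$ and $v>0$ be nonrandom numbers, also depending on $n$, such that $v\bar\sigma\log^p(nNT)\to0$ for every $p$. Assume that*

$$P\big(\bar\sigma(d)\le\bar\sigma,\ v(d)\le v\big)\to1,\qquad\Big\|\sum_{s\le T}d_s^2-I\Big\|\to0\text{ in probability}.$$

*Then the empirical spectral distribution of $M_T$ converges weakly in probability to the semicircle law on $[-2,2]$, and $\|M_T\|\to2$ in probability.*

**PROOF.** Theorem 1.2A gives $\|M_T\|\le2+o(1)$ in probability. So it suffices to prove that the moments converge.

Write $d_s=r_sa_s$. By Remark 2.1, we may assume that $\sigma(a)\le2$, $\bar\sigma(a)\le\bar\sigma$ and $v(a)\le v$ always hold. Put $L=8\log(nNT)$. Call a quantity *moderate* if, for some fixed $p$, its norm is at most $L^p$ with probability tending to 1. Call it *negligible* if, for every fixed $p$, its norm is at most $L^{-p}$ with probability tending to 1.

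Define $P_0(t)=I$ and, for $j\ge1$,

$$P_j(t)=\sum_{s\le t}r_sb_s^{(j)},\qquad b_s^{(j)}=\sum_{i+i'=j-1}P_i(s-1)\,a_s\,P_{i'}(s-1).$$

We claim that, for each fixed $j\ge1$, the quantities $\sigma(b^{(j)})$ and $[P_j]_T$ are moderate and $\bar\sigma\,v(b^{(j)})$ is negligible.

Note that $[P_0]_T\le\sqrt L$, and suppose that $[P_i]_T$ is moderate for all $i<j$. Both $\sigma$ and $v$ are seminorms on sequences. So Lemma 2.3(ii), applied to $X=P_i\pm P_{i'}$, gives the assertions about $b^{(j)}$ by polarization. Corollary 3.1(i) then gives the assertion about $P_j$. This proves the claim.

By (2.4), $\max_t\|P_j(t)\|$ is moderate. Apply Corollary 3.1(ii) with $X_s=I$, with $\kappa=\bar\sigma$, and with $k$ an arbitrarily large fixed power of $L$. It shows that

$$\sum_sa_sP_j(s-1)a_s\quad\text{is negligible for each }j\ge1.\tag{5.1}$$

The formal power series $\Gamma_t=\sum_{j\ge0}z^jP_j(t)$ satisfies $\Gamma_0=I$ and $\Gamma_s=\Gamma_{s-1}(I+zd_s\Gamma_{s-1})$. Therefore

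$$\Gamma_s^{-1}=\Gamma_{s-1}^{-1}-zd_s+z^2d_s\Gamma_{s-1}d_s-z^3d_s\Gamma_{s-1}d_s\Gamma_{s-1}d_s+\cdots .$$

Fix a power of $z$. The terms with three or more factors $d_s$ contribute $d_sB_sd_s$ to its coefficient, where $\max_s\|B_s\|$ is negligible because $\|d_s\|\le v$. Their sum over $s$ has norm at most $4\max_s\|B_s\|$. Together with (5.1), this shows that every coefficient of

$$\Gamma_T^{-1}-(I-zM_T+z^2I)$$

tends to zero in norm, in probability.

Define polynomials $p_j$ by $(1-zx+z^2)^{-1}=\sum_jp_j(x)z^j$. Each coefficient of $\Gamma_T$ is a fixed noncommutative polynomial in the coefficients of $\Gamma_T^{-1}$, and $\|M_T\|$ is bounded in probability. Hence $\|P_j(T)-p_j(M_T)\|\to0$ in probability.

For $j\ge1$, the variable $n^{-1}\operatorname{tr}P_j(T)$ is the sum of a real sign transform whose sum of squares is at most $v(b^{(j)})^2/n$. By Theorem 1.1 in dimension one, it tends to zero in probability. Thus $n^{-1}\operatorname{tr}p_j(M_T)\to0$ in probability for all $j\ge1$. The $p_j$ are the orthogonal polynomials of the semicircle law, so all moments converge to those of that law. □

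## APPENDIX

Here we show that some restriction on the list is necessary, even when all increments have rank two and $\bar\sigma=\sigma$.

Fix an integer $J\ge1$. Let $n=10^Jm$, where $m\to\infty$. We construct $M$ in stages $j=0,\dots,J-1$. At the start of stage $j$ we have a subspace $F_j$ of dimension $n_j=10^{-j}n$, determined by the past, with $F_0=\mathbb R^n$. Choose an orthonormal basis $(f_i)$ of $F_j$. For each pair $i<i'$, add the increment

$$\pm(Jn_j)^{-1/2}\big(f_if_{i'}^\top+f_{i'}f_i^\top\big)$$

with a fresh fair sign. Let $B_j$ be the sum of the increments of stage $j$. Let $F_{j+1}\subset F_j$ be spanned by eigenvectors for the $n_j/10$ largest eigenvalues of $B_j$ on $F_j$.

The squares of the increments of one stage add up to at most $1/J$. Within a stage the increments are orthogonal, with squared Hilbert–Schmidt norm $2/(Jn_j)$. So the constraints of Theorem 1.2A always hold with

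$$\sigma=\bar\sigma=1,\qquad v=m^{-1/2},\qquad T\le n^2 .$$

The semicircle law on $[-2,2]$ gives mass greater than $0.19$ to $[1,2]$. By Wigner's theorem, with probability tending to 1, we have $x^\top B_jx\ge J^{-1/2}$ for every $j$ and every unit vector $x\in F_{j+1}$. Taking $x\in F_J$ gives

$$P\big(\|M_T\|\ge\sqrt J\big)\to1.\tag{A.1}$$

Now consider the decoupled sum, in which the same matrices receive independent new signs. Given the original signs, its list is nonrandom and has at most $n^2$ members. By Theorem 1.2A, its norm is at most $2+o(1)$ in probability. Since $J$ is arbitrary, the bound for the decoupled sum does not pass to the martingale, even up to a constant factor.

The increments of $M$ come from a list of size $N\le2^T$, since each direction is determined by the preceding signs. Thus $\log(nNT)=O(m^2)$, while $\sigma^2/(v\bar\sigma)=m^{1/2}$. Taking $J=16$ in (A.1) shows that $N$ cannot be omitted from (1.3), and that the exponent $1/100$ cannot be replaced by any number greater than 4.
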